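# On the Best Sampling in Parallel Coordinate Descent: A Work–Span Law and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel coordinate descent method 'NSync accepts an arbitrary probability law on subsets of coordinates. We ask how fast it can be on a given quadratic when all $2^n$ probabilities and all $n$ stepsizes are tuned for the *exact* rate of convergence in expectation. Let $K_\tau$ be the best complexity with $\tau$ coordinates per iteration. We show that $\max\{K_1/\tau,K_n\}\le K_\tau\le K_1/\tau+K_n$, and that $K_1$ and $K_n$ are given by small semidefinite programs. The upper bound is achieved by explicit probabilities, which are therefore optimal up to a factor of two. This factor is a computational threshold: approximating $K_\tau$ within $2-\epsilon$ is NP-hard for every $\epsilon>0$. The same threshold holds for optimizing the original complexity bound of the method.

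## 1 Introduction

This paper is about the problem

$$\min_{x\in\mathbf R^n}\ \phi(x),$$

where $\phi$ is a quadratic with Hessian $H\succ0$, minimizer $x^*$ and minimum $\phi^*$. We apply to it the following method of Richtárik and Takáč [17].

> **Algorithm 1 ('NSync).** Given $x^0\in\mathbf R^n$, a law $\{p_S\}$ on the subsets of $[n]:=\{1,\dots,n\}$, and $w_1,\dots,w_n>0$, repeat for $k=0,1,2,\dots$
>
> 1. Draw a set $\hat S$ from $\{p_S\}$, independently of the past.
> 2. Put $x_i^{k+1}=x_i^k-\nabla_i\phi(x^k)/w_i$ for $i\in\hat S$, and $x_i^{k+1}=x_i^k$ otherwise.

We call the pair $(\hat S,w)$ a *design*. We assume that $p_i:=\mathbf{Prob}(i\in\hat S)>0$ for all $i$, which is necessary for convergence. The *rate* $\rho$ and the *complexity* $K$ of a design are defined by

$$r_k:=\sup_{x^0\ne x^*}\frac{\mathbf E[\phi(x^k)-\phi^*]}{\phi(x^0)-\phi^*},\qquad \rho:=\lim_{k\to\infty}r_k^{1/k},\qquad K:=\frac1{1-\rho},$$

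with $K=\infty$ if $\rho\ge1$. Up to an additive $1$, $K$ is the long-run number of iterations that divides the expected error by $e$. For $\tau\in[n]$, let

$$K_\tau:=\inf\{K(\hat S,w)\ :\ \mathbf E|\hat S|\le\tau\}.$$

The stepsizes are unrestricted, and the coordinates may be correlated in any way.

Correlations can keep strongly coupled coordinates out of the same batch. How much can this gain, and can the gain be found efficiently? We give two answers.

- For every $H$ and $\tau$ (Theorems 3 and 5),
$$\max\{K_1/\tau,\ K_n\}\ \le\ K_\tau\ \le\ K_1/\tau+K_n. \tag{1}$$
The upper bound is achieved by tossing an independent coin for each coordinate. So correlations gain at most a factor of two.
- It is NP-hard to tell whether $K_\tau$ is near the left or the right end of (1) (Theorem 7). Unless P = NP, no polynomial-time design rule guarantees a constant factor below two.

**Literature.** Serial methods with nonuniform probabilities were analyzed in [12, 14]. Arbitrary samplings were introduced in [17]. There, an upper bound on the complexity is minimized exactly in the serial case, and over a restricted family of samplings in the parallel case. Stepsizes for general samplings were derived in [15], and further minibatch samplings were proposed in [5, 11]. Hanzely and Richtárik [11] observe that minimizing the bound becomes much more difficult when $\tau>1$. Their independent samplings approximate the best *bound* within a factor of two, and Corollary 8 shows that this cannot be improved.

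For serial methods, the one-step bound is optimized by a semidefinite program in [10]. Exact rates were studied through the second-moment operator in [1], where the probabilities are optimized numerically, and through Perron–Frobenius theory in [6]. We use the same operator. Saturation of the speedup at a critical batch size is known for particular samplings [3, 13], and (1) has the form of the work–span bound for scheduling [4]. The closest hardness result we know concerns operator-norm discrepancy [18]. We are not aware of earlier work that determines the approximability of the optimal sampling, for either the bound or the exact rate.

## 2 Analysis

*Notation:* For symmetric matrices, $\langle X,Y\rangle:=\operatorname{tr}XY$, $\|X\|$ is the spectral norm, and $X\circ Y$ is the entrywise product. Given a design, let $\xi_i:=1/p_i$ if $i\in\hat S$ and $\xi_i:=0$ otherwise, and put

$$D:=\operatorname{Diag}(w_i/p_i),\qquad C:=D^{-1/2}HD^{-1/2},\qquad Q:=\mathbf E[\xi\xi^T].$$

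Thus $Q_{ij}=\mathbf{Prob}(i,j\in\hat S)/(p_ip_j)\ge0$, $Q_{ii}=1/p_i$, and $\sum_ip_i=\mathbf E|\hat S|$.

The vector $y^k:=C^{1/2}D^{1/2}(x^k-x^*)$ satisfies $\|y^k\|^2=2(\phi(x^k)-\phi^*)$. It evolves by $y^{k+1}=Ty^k$, where $T:=I-C^{1/2}\operatorname{Diag}(\xi)C^{1/2}$. For symmetric $X$, write $Y:=C^{1/2}XC^{1/2}$ and define

$$\mathcal T(X):=\mathbf E[TXT]=X-CX-XC+C^{1/2}(Q\circ Y)C^{1/2}. \tag{2}$$

Then $r_k=\|\mathcal T^k(I)\|$, and

$$\langle X,\mathcal T(X)\rangle=\langle X,X\rangle-2\operatorname{tr}CX^2+\sum_{i,j}Q_{ij}Y_{ij}^2. \tag{3}$$

The first lemma collects standard facts about such operators.

**Lemma 1.** *For every design:*

*(i) $\rho=\max_{X\ne0}\langle X,\mathcal T(X)\rangle/\langle X,X\rangle$, and $\rho^k\le r_k\le\sqrt n\,\rho^k$ for all $k$;*

*(ii) if $\mathcal T(X)=\lambda X$ for some $X\succ0$, then $\rho=\lambda$;*

*(iii) $\rho\ge\|I-C\|^2$.*

*Proof.* The operator $\mathcal T$ is self-adjoint and preserves the order $\preceq$. Let $\sigma$ be its spectral radius, and let $X$ be a corresponding eigenvector with $\|X\|=1$. Applying $\mathcal T^k$ to $-I\preceq X\preceq I$ gives $\sigma^k\le r_k$. Bounding the spectral norm by the Frobenius norm gives $r_k\le\sqrt n\,\sigma^k$. Hence $\rho=\sigma$.

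Split $X=X_+-X_-$ into its positive and negative parts. The four numbers $\langle X_\pm,\mathcal T(X_\pm)\rangle$ are nonnegative, so the Rayleigh quotient of $X_++X_-$ is at least $\sigma$. This proves (i).

In (ii), $I$ lies between two positive multiples of $X$, so $r_k$ lies between two positive multiples of $\lambda^k$. For (iii), use $\mathbf E\|y^k\|^2\ge\|\mathbf Ey^k\|^2=\|(I-C)^ky^0\|^2$. ∎

We next construct a test matrix for (i). Let $\mathcal V$ be the set of vectors $v>0$ for which $V:=\operatorname{Diag}(v)\prec H$. For $v\in\mathcal V$ define

$$B_v:=V^{-1/2}HV^{-1/2}-I\succ0,\qquad R_v:=\tfrac14\left(B_v+2I+B_v^{-1}\right).$$

The matrix $N_v:=H^{-1/2}VH^{-1/2}$ has the same eigenvalues as $(I+B_v)^{-1}$. Therefore

$$\operatorname{tr}R_v=\tfrac14\operatorname{tr}(N_v-N_v^2)^{-1}=\tfrac14\operatorname{tr}HV^{-1}+\tfrac14\operatorname{tr}H(H-V)^{-1}. \tag{4}$$

This function is convex on the bounded convex set $\mathcal V$ and blows up at its boundary, so it has a minimizer.

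**Lemma 2.** *Let $v\in\mathcal V$ and $g>0$, and consider a design with $D=(2/g)V$. For $X:=\frac12(I+B_v^{-1})$ we have $Y=gR_v$ and*

$$\mathcal T(X)=(1-g)X+C^{1/2}(Q\circ Y-I)C^{1/2}. \tag{5}$$

*In particular, if $Q\circ(gR_v)=I$, then $K=1/g$.*

*Proof.* Here $C=\frac g2(I+B_v)$ commutes with $X$, so $Y=CX=gR_v$. Moreover, $(2C-gI)X=gB_vX=C$. Substituting into (2) gives (5). The last claim follows from Lemma 1(ii). ∎

We can now bound every design from below. Let

$$W:=\min_{v\in\mathcal V}\operatorname{tr}R_v,\qquad \kappa:=\min\{t\ :\ U\preceq H\preceq tU\text{ for some diagonal }U\succ0\}.$$

Thus $\kappa$ is the condition number of $H$ after optimal diagonal scaling.

**Theorem 3.** *Every design satisfies*

$$K\ \ge\ \max\left\{\frac{W}{\mathbf E|\hat S|},\ \frac{(\kappa+1)^2}{4\kappa}\right\}.$$

*Proof.* Assume that $g:=1-\rho>0$. The condition number of $C$ is at least $\kappa$, so $\|I-C\|\ge(\kappa-1)/(\kappa+1)$. Lemma 1(iii) now gives the second bound.

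The same lemma shows that every eigenvalue $z$ of $C$ satisfies $g\le2z-z^2<2z$. Hence

$$V:=\tfrac g2D\prec H, \tag{6}$$

and Lemma 2 applies. Take the inner product of (5) with $X$. Since $\langle X,\mathcal T(X)\rangle\le(1-g)\langle X,X\rangle$, we obtain

$$\operatorname{tr}Y\ \ge\ \sum_{i,j}Q_{ij}Y_{ij}^2\ \ge\ \sum_i\frac{Y_{ii}^2}{p_i}\ \ge\ \frac{(\operatorname{tr}Y)^2}{\mathbf E|\hat S|},$$

where the last step is the Cauchy–Schwarz inequality. Therefore $gW\le g\operatorname{tr}R_v=\operatorname{tr}Y\le\mathbf E|\hat S|$. ∎

## 3 Probabilities within a factor of two

We first show that Theorem 3 is exact at the two extreme batch sizes. We then combine the two optimal designs.

**Serial setting.** For $v\in\mathcal V$, update one coordinate per iteration, with

$$p_i=\frac{(R_v)_{ii}}{\operatorname{tr}R_v},\qquad w_i=2v_i(R_v)_{ii}.$$

Put $g=1/\operatorname{tr}R_v$. Then $D=(2/g)V$ and $Q=\operatorname{Diag}(1/p_i)$, so $Q\circ(gR_v)=I$. By Lemma 2, $K=\operatorname{tr}R_v$.

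For comparison, write $H=A^TA+V$ and $L_i=\|A_{:i}\|^2$. The rule of [17] is $p_i\propto L_i/v_i+1$. The rule above is $p_i\propto L_i/v_i+2+v_i[(A^TA)^{-1}]_{ii}$.

**Fully parallel setting.** Let $\hat S=[n]$, so that $\rho=\|I-C\|^2$. If $U\preceq H\preceq\kappa U$, then the choice $\operatorname{Diag}(w)=\frac{\kappa+1}2U$ gives $\|I-C\|\le(\kappa-1)/(\kappa+1)$.

Together with Theorem 3, these two designs prove the following.

**Corollary 4.** *$K_1=W$ and $K_n=(\kappa+1)^2/(4\kappa)$. Consequently, the lower bound in (1) holds.*

**Parallel setting.** The two extreme designs generally use different diagonal scalings. We reconcile them by *adding* their matrices $D$, after dividing the serial one by $\tau$.

**Theorem 5.** *Let $v\in\mathcal V$ and $\alpha:=\operatorname{tr}R_v/\tau$. Let $\bar w$ be the parameters of any fully parallel design with complexity $\beta<\infty$. Put*

$$g:=\frac1{\alpha+\beta},\qquad D:=\operatorname{Diag}(2\alpha v+\bar w),\qquad C:=D^{-1/2}HD^{-1/2}.$$

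*Then $Y:=(2C^{-1}-I-gC^{-2})^{-1}$ exists and is positive definite, and the numbers*

$$p_i:=\frac{Y_{ii}}{1+Y_{ii}},\qquad w_i:=p_iD_{ii}$$

*satisfy $\sum_ip_i<\tau$. With these $w_i$, every sampling that has marginals $p_i$ and satisfies $\mathbf{Prob}(i,j\in\hat S)\le p_ip_j$ for $i\ne j$ has $K\le\alpha+\beta$. In particular, the upper bound in (1) holds.*

*Proof.* Let $N_1:=2\alpha N_v$ and $N_2:=H^{-1/2}\operatorname{Diag}(\bar w)H^{-1/2}$. Their sum $N:=H^{-1/2}DH^{-1/2}$ has the same eigenvalues as $C^{-1}$.

If $1/z$ is an eigenvalue of $N_2$, the definition of $\beta$ gives $(1-z)^2\le1-1/\beta$. Dividing by $z^2$, we get

$$2N_2-I-N_2^2/\beta\succeq0.$$

Although $N_1$ and $N_2$ need not commute, we have

$$\frac{N_1^2}\alpha+\frac{N_2^2}\beta-\frac{(N_1+N_2)^2}{\alpha+\beta}=\frac{(\beta N_1-\alpha N_2)^2}{\alpha\beta(\alpha+\beta)}\succeq0.$$

Combining the last two displays yields

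$$2N-I-gN^2\ \succeq\ 2N_1-N_1^2/\alpha\ =\ 4\alpha(N_v-N_v^2)\ \succ\ 0.$$

Hence $Y\succ0$. Inverting and using (4), we find $\sum_ip_i<\operatorname{tr}Y\le\operatorname{tr}R_v/\alpha=\tau$.

Suppose first that the coordinates are sampled independently. Then $Q_{ij}=1$ for $i\ne j$ and $Q_{ii}=1+1/Y_{ii}$, so $Q\circ Y=Y+I$. The matrix $X:=C^{-1}Y\succ0$ commutes with $C$ and satisfies $(2C-C^2-gI)X=C$. By (2),

$$\mathcal T(X)=X-2CX+C^2X+C=(1-g)X.$$

Lemma 1(ii) gives $K=\alpha+\beta$.

Any other sampling in the statement has the same $C$ and an entrywise smaller or equal $Q$. By (3) and Lemma 1(i), its rate is no larger. Choosing $v$ and $\bar w$ optimally gives (1). ∎

**Batches of bounded size.** Dependent rounding [19] draws, in linear time, a set with any prescribed marginals $p_i$ such that $|\hat S|\le\lceil\sum_ip_i\rceil$ and $\mathbf{Prob}(i,j\in\hat S)\le p_ip_j$ for $i\neq j$. So the upper bound in (1) can be achieved with at most $\tau$ coordinates in *every* iteration.

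**Critical batch size.** Put $\tau^*:=K_1/K_n$. By (1), the best possible speedup satisfies

$$\frac{\tau\tau^*}{\tau+\tau^*}\ \le\ \frac{K_1}{K_\tau}\ \le\ \min\{\tau,\tau^*\}.$$

**Computing the design.** The number $\kappa$ is the least $t$ such that $H\preceq U\preceq tH$ for some diagonal $U$, which is a semidefinite program [2]. By (4) and Schur complements, so is the minimization defining $W$. Both programs have matrix blocks of order $O(n)$, and Theorem 5 accepts approximate solutions. Hence a design with $K\le(2+\epsilon)K_\tau$ can be computed in polynomial time. As in [10], this costs more than a single minimization of $\phi$.

## 4 The factor two is a threshold

Our hard instances are ridge regression problems whose data vectors form a tight frame. Call a symmetric matrix $G\in\mathbf R^{n\times n}$ a *$c$-frame matrix* if $G_{ii}=1$ for all $i$ and $G^2=cG$. Equivalently, $G=A^TA$, where $A\in\mathbf R^{m\times n}$ has unit columns, $AA^T=cI$, and $m=n/c$.

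**Theorem 6.** *For every $\epsilon\in(0,1)$ there is an integer $c\ge6$ such that, given a rational $c$-frame matrix $G$, it is NP-hard to distinguish the following cases.*

*(Y) The set $[n]$ can be partitioned into sets $S_1,\dots,S_c$ of size $m$ such that $G_{ij}=0$ whenever $i\ne j$ lie in the same set.*

*(N) Every vector $h\ge0$ satisfies*

$$\sum_{i,j}G_{ij}^2h_ih_j\ \ge\ (1-\epsilon)\Big(\sum_ih_i^2+\frac1m\Big(\sum_ih_i\Big)^2\Big). \tag{7}$$

The proof uses two published results.

First, there is a constant $\psi>0$ for which the following is NP-hard [8]: given a 5-regular graph, decide whether it is 3-colourable or every 3-colouring leaves at least a fraction $\psi$ of its edges monochromatic. We call graphs of the second kind *bad*.

Second, fix an integer $r$. Let $u$ range over $r$-tuples of vertices and $e$ over $r$-tuples of edges. Write $e\sim u$ if each vertex of $u$ is an endpoint of the corresponding edge of $e$. Every $u$ has $5^r$ neighbours, and every $e$ has $2^r$. A *label* of $u$ is an element $b\in[3]^r$. A *label* $a$ of $e$ gives a proper colouring of each of its $r$ edges separately, so there are $6^r$ of them. For $e\sim u$, restriction defines a $2^r$-to-one map $\pi_{eu}$ from labels of $e$ to labels of $u$. The parallel repetition theorem [16] implies:

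> (R) For every $\delta>0$ there is an $r$ such that, in any bad graph, any assignment of labels satisfies $\pi_{eu}(a(e))=b(u)$ for at most a fraction $\delta$ of the pairs $e\sim u$.

Step 1 below adapts Feige's construction for maximum coverage [7], and uses colour permutations as in [8]. The idea in Step 3, of placing Hadamard matrices on a set system, comes from [9].

*Proof.* Fix a power of two $\ell\ge2/\epsilon$. Take $r$ from (R) with $\delta=1/(4\ell^3)$, and let $c:=6^r$.

By a *system* we mean an indexed family of sets of equal size in which every point lies in exactly $c$ sets. A system is *resolvable* if it splits into $c$ partitions of the points. For a function $f\ge0$ on the sets and a uniformly random point $\omega$, put

$$\mu(f):=\mathbf E\sum_{s\ni\omega}f(s),\qquad \nu(f):=\mathbf E\sum_{s\ni\omega}f(s)^2,\qquad \Phi(f):=\mathbf E\sum_{\substack{s,s'\ni\omega\\ s\ne s'}}f(s)f(s').$$

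Sums over pairs are over ordered pairs. Note that $\mu(f)$ and $\nu(f)$ are $c$ times the averages of $f$ and $f^2$.

*Step 1: a system.* The points are the tuples $\omega=(u,e_1,\dots,e_\ell,j)$, where $e_1,\dots,e_\ell\sim u$ (repetitions are allowed) and $j:[3]^r\to[\ell]$ is a function. The sets are indexed by the pairs $(e,a)$, where $a$ is a label of $e$. Membership is defined by

$$\omega\in(e,a)\iff e\sim u\ \text{ and }\ e_{j(\pi_{eu}(a))}=e.$$

For each $b\in[3]^r$, the point $\omega$ lies in the $2^r$ sets $(e_{j(b)},a)$ for which $a$ restricts to $b$. So it lies in $c$ sets in total. Every set has size $d_0:=2^r\ell^{3^r}5^{r(\ell-1)}$.

Suppose the graph has a proper 3-colouring. Permuting the colours separately in each of the $r$ positions gives $c$ assignments of labels, each satisfying all pairs $e\sim u$. For any one of them, the sets $(e,a(e))$ partition the points, because $\omega$ lies in $(e,a(e))$ exactly when $e=e_{j(b(u))}$. Each set $(e,a)$ occurs for exactly one assignment. Hence the system is resolvable.

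Suppose now that the graph is bad. We claim that

$$\Phi(f)\ \ge\ (1-2/\ell)\,\mu(f)^2-\nu(f)/\ell\qquad\text{for all }f\ge0. \tag{8}$$

By homogeneity we may assume $\mu(f)=1$. Define

$$\theta_e:=\sum_af(e,a),\qquad F_u(e,b):=\sum_{a:\,\pi_{eu}(a)=b}f(e,a),\qquad M_u(b):=\mathbf E_{e\sim u}F_u(e,b).$$

Below, $(u,e)$ is a uniformly random pair with $e\sim u$. Both of its marginals are uniform, so $\mathbf E\theta_e=1$.

For $b\ne b'$, we have $j(b)=j(b')$ with probability $1/\ell$. Otherwise $e_{j(b)}$ and $e_{j(b')}$ are independent given $u$. Therefore

$$\Phi(f)=\Big[\mathbf E\sum_bF_u(e,b)^2-\nu(f)\Big]+\frac1\ell\,\mathbf E\sum_{b\ne b'}F_u(e,b)F_u(e,b')+\Big(1-\frac1\ell\Big)Z,$$

where $Z:=\mathbf E\sum_{b\ne b'}M_u(b)M_u(b')$. The bracket is nonnegative, and $\sum_bF_u(e,b)=\theta_e$. It follows that

$$\Phi(f)\ \ge\ \frac{\mathbf E\theta_e^2-\nu(f)}\ell+\Big(1-\frac1\ell\Big)Z. \tag{9}$$

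To bound $Z$, replace $f(e,\cdot)$ by zero whenever $\theta_e>2\ell$, and mark the resulting quantities with a tilde. Then

$$\mathbf E\sum_b\tilde M_u(b)=\mathbf E\tilde\theta_e\ \ge\ 1-\frac{\mathbf E\theta_e^2}{2\ell}.$$

Choose labels independently, giving $e$ the label $a$ with probability at least $\tilde f(e,a)/(2\ell)$, and $u$ the label $b$ with probability at least $\tilde M_u(b)/(2\ell)$. The expected fraction of satisfied pairs is at least $\mathbf E\sum_b\tilde M_u(b)^2/(4\ell^2)$. By (R), this forces $\mathbf E\sum_b\tilde M_u(b)^2\le1/\ell$.

Using $M_u\ge\tilde M_u\ge0$ and $z^2\ge2z-1$, we conclude that

$$Z\ \ge\ \mathbf E\Big(\sum_b\tilde M_u(b)\Big)^2-\frac1\ell\ \ge\ 1-\frac1\ell-\frac{\mathbf E\theta_e^2}\ell.$$

Substituting into (9) proves (8).

*Step 2: making intersections single points.* Let $q$ be the least power of two that exceeds $c\ell$, $2^{r\ell}$, the number of sets, and the number of points. Give the sets distinct names $\alpha_s\in\mathbb F_q$, and the points distinct names $\beta_\omega\in\mathbb F_q$. For $t\in\mathbb F_q^2$, put

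$$\Gamma_\omega(t):=(t_1,\ t_2,\ t_1t_2+\beta_\omega)\in\mathbb F_q^3.$$

The new points are the triples $(\omega,z,t)$, and the new sets are the pairs $(s,z')$, where $z,z'\in\mathbb F_q^3$. Membership is defined by

$$(\omega,z,t)\in(s,z')\iff\omega\in s\ \text{ and }\ z'=z+\alpha_s\Gamma_\omega(t).$$

This is a system with sets of size $d:=d_0q^2$. It is resolvable if the old one is.

Two distinct new sets share at most one point. Indeed, $(s,z')$ and $(s',z'')$ are disjoint if $s=s'$. If $s\ne s'$, a common point satisfies $z'-z''=(\alpha_s-\alpha_{s'})\Gamma_\omega(t)$. This determines $t$, then $\omega$, and then $z$.

Let $f\ge0$ be a function on the new sets. Write $f_s:=f(s,\cdot)$, and let $\bar f(s)$ be the mean of $f_s$. For distinct $s,s'\ni\omega$, expansion in the additive characters of $\mathbb F_q^3$, which are real, gives

$$\mathbf E_{z,t}\big[f_s(z+\alpha_s\Gamma_\omega(t))\,f_{s'}(z+\alpha_{s'}\Gamma_\omega(t))\big]=\sum_\chi\hat f_s(\chi)\hat f_{s'}(\chi)\,\mathbf E_t\,\chi\big((\alpha_s-\alpha_{s'})\Gamma_\omega(t)\big).$$

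For nontrivial $\chi$, the last factor equals $\pm\mathbf E_t(-1)^{\operatorname{Tr}(\lambda_1t_1+\lambda_2t_2+\lambda_3t_1t_2)}$ for some $\lambda\ne0$, where $\operatorname{Tr}$ is the field trace. This is zero if $\lambda_3=0$. Otherwise the average over $t_1$ vanishes for all but one $t_2$, so the factor has modulus at most $1/q$.

By Parseval's identity, the sum is therefore at least

$$\bar f(s)\bar f(s')-\frac{\mathbf Ef_s^2+\mathbf Ef_{s'}^2}{2q}.$$

Summing over $s\ne s'$ and averaging over $\omega$ gives $\Phi(f)\ge\Phi(\bar f)-(c/q)\nu(f)$. Also, $\mu(\bar f)=\mu(f)$ and $\nu(\bar f)\le\nu(f)$. For a bad graph, (8) now yields

$$\Phi(f)\ \ge\ (1-\epsilon)\,\mu(f)^2-\epsilon\,\nu(f). \tag{10}$$

*Step 3: the frame.* The number $d$ equals $20^{r(\ell-1)}$ times a power of two. Kronecker products of Hadamard matrices of orders $20$ and $2$ therefore give a Hadamard matrix of order $d$.

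Let $m$ be the number of new points. For each new set $J$, use this matrix to form $d$ orthonormal vectors in $\mathbf R^m$, with entries $\pm d^{-1/2}$ on $J$ and zero elsewhere. Let $A$ have all these vectors as its columns. Every point lies in $c$ sets, so $AA^T=cI$. Hence $G:=A^TA$ is a rational $c$-frame matrix. For fixed $\epsilon$, the whole construction takes polynomial time.

If the graph is 3-colourable, each of the $c$ partitions of the points gives an orthonormal basis of $\mathbf R^m$. So (Y) holds.

Suppose the graph is bad. If columns $i$ and $j$ come from distinct sets $J$ and $J'$, then $G_{ij}^2=|J\cap J'|/d^2$, because $|J\cap J'|\le1$. Given $h\ge0$, let $f(J)$ be the mean of $h_i$ over the columns that come from $J$. Then

$$\sum_{i\ne j}G_{ij}^2h_ih_j=m\,\Phi(f),\qquad \sum_ih_i=m\,\mu(f),\qquad \sum_ih_i^2\ge m\,\nu(f).$$

Apply (10) and add the diagonal terms $\sum_ih_i^2$ to obtain (7). ∎

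We now transfer this gap to 'NSync.

**Theorem 7.** *For every $\epsilon\in(0,1)$, given a rational matrix $H\succ0$, it is NP-hard to distinguish the following cases:*

*(a) $K_\tau\le(1+\epsilon)\max\{K_1/\tau,K_n\}$ for all $\tau\in[n]$;*

*(b) $K_\tau\ge(1-\epsilon)(K_1/\tau+K_n)$ for all $\tau\in[n]$.*

*It is also NP-hard, given $H$ and $\tau$, to approximate $K_\tau$ within a factor $2-\epsilon$. Both statements hold even when $H$ has a constant diagonal and only two distinct eigenvalues, which depend on $\epsilon$ alone.*

*Proof.* Let $\epsilon_0$ and $\gamma$ be small positive rational constants. Take $G$ from Theorem 6 with parameter $\epsilon_0$, and put

$$H:=G+\gamma I,\qquad \zeta:=(1+\sqrt\gamma)^3.$$

The eigenvalues of $H$ are $\gamma$ and $c+\gamma$.

*The two extreme batch sizes.* The projection $I-G/c$ onto $\ker G$ has constant diagonal $1-1/c$. Taking its inner product with both sides of $\operatorname{Diag}(v)\preceq H$ gives $\sum_iv_i\le\gamma n$. Thus

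$$0\prec\operatorname{Diag}(v)\preceq H\quad\Longrightarrow\quad\sum_i\frac1{v_i}\ge\frac n\gamma. \tag{11}$$

By (4), it follows that $K_1\ge n/(4\gamma)$. For the constant vector with entries $v^\circ_i:=\gamma/(1+\sqrt\gamma)$, formula (4) gives

$$4\operatorname{tr}R_{v^\circ}\le\frac{n(1+\gamma)(1+\sqrt\gamma)}\gamma+\frac{n(1+\sqrt\gamma)}{\sqrt\gamma}\le\frac{\zeta n}\gamma.$$

Next, suppose $V\preceq H\preceq\kappa V$ with $V$ diagonal. The matrix $V^{-1/2}GV^{-1/2}$ has rank $m$ and norm at most $\kappa$. By (11), its trace is at least $n/\gamma$. Hence $c/\gamma\le\kappa\le1+c/\gamma$, the upper bound being the condition number of $H$. By Corollary 4,

$$\frac n{4\gamma}\le K_1\le\zeta\,\frac n{4\gamma},\qquad \frac n{4\gamma m}\le K_n\le\zeta\,\frac n{4\gamma m}. \tag{12}$$

*Case (Y).* For $\tau\le m$, use the two-tier sampling of [17]: choose one of $S_1,\dots,S_c$ uniformly, and then a uniform $\tau$-subset of it. Thus $p_i=\tau/n$. Put $g:=\tau/\operatorname{tr}R_{v^\circ}$, and choose $w$ so that $D=(2/g)\operatorname{Diag}(v^\circ)$.

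The matrix $gR_{v^\circ}$ is a function of $G$, and hence a linear combination of $I$ and $G$. Its diagonal entries therefore all equal $\tau/n$, and its off-diagonal entries vanish wherever $Q_{ij}\ne0$. So $Q\circ(gR_{v^\circ})=I$, and Lemma 2 gives $K=1/g$. Since $K_\tau\le K_m$ for $\tau\ge m$, we get

$$K_\tau\le\zeta\,\frac n{4\gamma}\max\Big\{\frac1\tau,\frac1m\Big\}\qquad\text{for all }\tau\in[n]. \tag{13}$$

*Case (N).* Take any design with $\mathbf E|\hat S|\le\tau$ and $g:=1-\rho>0$. Let $h_i:=1/w_i$ for $i\in\hat S$ and $h_i:=0$ otherwise. Put $\eta:=\mathbf E\sum_ih_i=\operatorname{tr}D^{-1}$.

Lemma 1(i) and (3), with $X=I$, give $\sum_{i,j}Q_{ij}C_{ij}^2\le2\operatorname{tr}C$. This is the first inequality in

$$2(1+\gamma)\eta\ \ge\ \mathbf E\sum_{i,j}H_{ij}^2h_ih_j\ \ge\ (1-\epsilon_0)\,\eta^2\Big(\frac1\tau+\frac1m\Big).$$

The second follows from $H_{ij}^2\ge G_{ij}^2$ and (7), together with $\mathbf E\sum_ih_i^2=\sum_ip_i/w_i^2\ge\eta^2/\tau$ and $\mathbf E(\sum_ih_i)^2\ge\eta^2$.

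On the other hand, (6) and (11) give $2\eta/g\ge n/\gamma$. Eliminating $\eta$, we obtain

$$K_\tau\ \ge\ \frac{1-\epsilon_0}{1+\gamma}\cdot\frac n{4\gamma}\Big(\frac1\tau+\frac1m\Big). \tag{14}$$

For sufficiently small $\epsilon_0$ and $\gamma$, the estimates (12)–(14) show that (Y) implies (a) and (N) implies (b). At $\tau=m$, the ratio of the bounds (14) and (13) is $2(1-\epsilon_0)/((1+\gamma)\zeta)$, which can be made larger than $2-\epsilon$. ∎

The rate of an explicitly listed design is an eigenvalue of a matrix of polynomial size. So, unless P = NP, no polynomial-time algorithm can always output a design with $K\le(2-\epsilon)K_\tau$. The batch size in this gap is $n/c$, and we make no hardness claim for bounded $\tau$.

**The original bound.** The analysis in [17] fixes strong convexity weights $v>0$ and bounds the complexity by a multiple of $\Lambda:=\max_iw_i/(p_iv_i)$. It requires an expected separable overapproximation (ESO), which for a quadratic reads $Q\circ H\preceq D$. The best value for a given sampling is therefore

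$$\Lambda=\|Q\circ\hat H\|,\qquad \hat H:=V^{-1/2}HV^{-1/2}.$$

Let $\Lambda_\tau$ be its infimum over samplings with $\mathbf E|\hat S|\le\tau$.

We have $\Lambda_\tau\ge\operatorname{tr}\hat H/\tau$, as in [17]. Since $Q\succeq\mathbf 1\mathbf 1^T$, the Schur product theorem gives $\Lambda_\tau\ge\|\hat H\|$. The independent sampling with $p_i/(1-p_i)=\tau\hat H_{ii}/\operatorname{tr}\hat H$, of the kind studied in [11], attains the sum of these two bounds. This factor of two is also best possible.

**Corollary 8.** *For every $\epsilon\in(0,1)$, it is NP-hard to approximate $\Lambda_\tau$ within a factor $2-\epsilon$, even for ridge regression with $v=\mathbf 1$.*

*Proof.* Take $H=G+\gamma I$ as above, and $\tau=m$. In case (Y), sampling one of $S_1,\dots,S_c$ uniformly gives $Q\circ H=c(1+\gamma)I$. In case (N), every sampling with $\mathbf E|\hat S|\le m$ satisfies

$$n\|Q\circ H\|\ \ge\ \langle G,Q\circ H\rangle\ \ge\ \mathbf E\sum_{i,j}G_{ij}^2\xi_i\xi_j\ \overset{(7)}{\ge}\ (1-\epsilon_0)\Big(\sum_i\frac1{p_i}+\frac{n^2}m\Big)\ \ge\ 2(1-\epsilon_0)cn.$$

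The ratio $2(1-\epsilon_0)/(1+\gamma)$ between the two cases can be made arbitrarily close to two. ∎

## 5 Examples

We close with two small examples, both worked out by hand. They concern the observation in [17] that the optimal serial method can need fewer iterations than the fully parallel one.

In the **first example**, let $H=\mathbf 1\mathbf 1^T+\operatorname{Diag}(v)$, with $v_1=1/n$ and $v_i=1$ for $i>1$. The formulas of [17] give $\Lambda=3n-1$ for the optimal serial method and $\Lambda=n(n+1)$ for the fully parallel one.

This gap comes from the choice of parallel stepsizes. Since $\|\hat H\|=1+\sum_i1/v_i=2n$, the fully parallel choice $w_i=2nv_i$ also satisfies the ESO, and it gives $\Lambda=2n$. More generally, Lemma 1(iii) shows that every design is matched or beaten in expectation by the fully parallel design with parameters $w_i/p_i$.

The **second example** shows that our lower bounds depend on measuring the error in expectation. Take any $H\succ0$, and let $w_j$ be the $j$-th pivot of Gaussian elimination on $H$. Define sequences of coordinates by $Z_1:=(1)$ and $Z_j:=(Z_{j-1},\,j,\,Z_{j-1})$.

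By induction, the updates in $Z_j$ minimize $\phi$ exactly over the first $j$ coordinates. Indeed, after $Z_{j-1}$, the derivative $\nabla_j\phi$ equals that of the partially minimized function, whose curvature in $x_j$ is $w_j$. The next update therefore gives $x_j$ its correct value, and the second copy of $Z_{j-1}$ corrects the earlier coordinates.

Under uniform serial sampling, $Z_n$ eventually occurs with probability one, although the expected wait is doubly exponential in $n$. This serial method thus reaches $x^*$ exactly, almost surely, from every starting point. No fully parallel design does so unless $H$ is diagonal.
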